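# The Optimal Loss of a Single Affine Coupling Layer from One Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Draxler, Schwarz, Schnörr and Köthe determined the smallest KL divergence that one affine coupling layer can reach, and the improvement that the layer achieves. We give a shorter proof of their theorem. Each scale factor of a coupling is the ratio of a conditional standard deviation after the layer to the one before it. Written in these terms, the loss of any coupling is a constant plus a nonnegative penalty on the moments of its output. The optimal layer, the optimal loss and the improvement can all be read off this one formula. The proof solves no stationarity equations and uses no projection onto Gaussians. Its only inequality is $\log v\le v-1$.

## 1 Introduction

Affine coupling flows such as RealNVP [4] estimate a density by transporting it towards a standard normal distribution. Each of their layers rotates the data, keeps some coordinates fixed, and shifts and rescales the others as a function of the fixed ones.

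How much can one such layer accomplish? Draxler et al. [6, Theorem 1] answered this exactly, in terms of the conditional means and variances of the data. Their formula was later used to prove that coupling flows are universal [7].

The original proof needs three calculations: one for the minimizer, one for the loss after the optimal layer, and one for the loss before it. We show that one calculation suffices. In detail:

- We express the loss of an arbitrary coupling through the conditional moments of its *output* (Section 3.2).
- We deduce the whole theorem from this expression, including global optimality and uniqueness of the minimizer. Infinite losses need no separate argument (Section 3.3).

Section 4 compares the steps of this proof with those of the earlier ones.

## 2 Related Work

The proof in [6] first sets the derivatives of the loss with respect to scale and shift to zero. It then inserts the solution into the KL divergence, expands the KL divergence of the input separately, and subtracts.

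A second route comes from information geometry. The divergence to a standard normal splits at the Gaussian with matching moments [1,2]; see also [5, Proposition 1] and [11, Lemma A.2]. Draxler, Wahl, Schnörr and Köthe [7] use a conditional version to divide the loss into four parts: the passive divergence, the dependence among the active coordinates, their negentropies, and their "non-Standardness". The theorem follows once one checks that an affine coupling preserves the first three. This is the work closest to ours. Our Equation (10) is their decomposition with the two middle parts merged, so we do not claim the identity as new. Our contribution is to reach it directly, without forming those parts or proving their invariance. A related unconditional lower bound is derived in [8].

Replacing differentiation by $\log v\le v-1$ is a classical device in Gaussian maximum likelihood [10]. The same inequality makes the mean–variance score of [3] proper, and its matrix form is applied to linear flows in [9, Appendix C.3]. We borrow this device. No result of the works above is assumed in our proof.

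## 3 Single Affine Coupling Layer

### 3.1 Architecture

Let $\mu$ be a distribution on $\mathbb R^D$ and fix a rotation $\mathbf Q$. For $\mathbf x\sim\mu$, split $\mathbf Q\mathbf x=(\mathbf p,\mathbf a)$ into a *passive* part $\mathbf p\in\mathbb R^{D_P}$ and an *active* part $\mathbf a\in\mathbb R^{D_A}$. An affine coupling is a map

$$T(\mathbf x)=(\mathbf p,\mathbf a'),\qquad a_i'=e^{s_i(\mathbf p)}a_i+t_i(\mathbf p),\quad i=1,\dots,D_A. \tag{1}$$

As in [6], $s$ and $t$ range over all (measurable) functions. The loss of $T$ is $\mathcal D_{\mathrm{KL}}(T_\sharp\mu\|\mathcal N)\in[0,\infty]$. Here $T_\sharp\mu$ is the law of $T(\mathbf x)$, and $\mathcal N$ is the standard normal distribution in the appropriate dimension.

We write $\mu_P$ for the law of $\mathbf p$ and $\mu(\mathbf a|\mathbf p)$ for the conditional law of $\mathbf a$. Let $m_i$ and $\sigma_i$ be the mean and standard deviation of $a_i$ given $\mathbf p$. Both are functions of $\mathbf p$. The corresponding moments of the output $a_i'$ are

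$$m_i'=e^{s_i}m_i+t_i,\qquad \sigma_i'=e^{s_i}\sigma_i. \tag{2}$$

Differential entropy is denoted by $H$. For a normal distribution with standard deviation $\sigma$, it equals $H[\mathcal N(0,\sigma)]=\frac12\log(2\pi e\sigma^2)$.

The formulas of [6] presuppose that $\mu$ has a density and that the $\sigma_i$ are finite almost surely. We assume this and nothing else. A law with a density is not a point mass, so $\sigma_i>0$. The assumptions exclude only distributions on which every coupling has infinite loss (Appendix A.3).

Since $T$ leaves $\mathbf p$ unchanged, the chain rule for the KL divergence, also recalled in Appendix A.3, reads

$$\mathcal D_{\mathrm{KL}}(T_\sharp\mu\|\mathcal N)=\mathcal D_{\mathrm{KL}}(\mu_P\|\mathcal N)+\mathbb E_{\mathbf p}\Big[\mathcal D_{\mathrm{KL}}\big((T_\sharp\mu)(\mathbf a'|\mathbf p)\,\|\,\mathcal N\big)\Big]. \tag{3}$$

### 3.2 KL Divergence of an Arbitrary Coupling

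We evaluate the conditional divergence in Equation (3) before optimizing anything. Abbreviate

$$G(\mathbf p)=\sum_{i=1}^{D_A}H[\mathcal N(0,\sigma_i)]-H[\mu(\mathbf a|\mathbf p)],\qquad S(m,\sigma)=\frac12\sum_{i=1}^{D_A}\big(m_i^2+\sigma_i^2-1-\log\sigma_i^2\big). \tag{4}$$

**Lemma 1 (Loss in output moments).** *For every affine coupling $T$ and $\mu_P$-almost every $\mathbf p$,*

$$\mathcal D_{\mathrm{KL}}\big((T_\sharp\mu)(\mathbf a'|\mathbf p)\,\|\,\mathcal N\big)=G(\mathbf p)+S(m',\sigma'). \tag{5}$$

This is the definition of the KL divergence, with the scale factor $e^{s_i}$ written as $\sigma_i'/\sigma_i$. Appendix A.1 gives the two-line calculation.

The term $G$ depends only on the data. The coupling enters only through $(m',\sigma')$, which by Equation (2) it can choose freely.

### 3.3 Tight Bound on Loss

The next statement is Theorem 1 of [6], together with the description of the minimizer from their Lemma 1.

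**Theorem 1 (Optimal loss and improvement).** *For a fixed rotation $\mathbf Q$, the loss is minimized over all affine couplings by*

$$e^{s_i}=1/\sigma_i,\qquad t_i=-m_i/\sigma_i. \tag{6}$$

*The minimal value is*

$$L^*=\mathcal D_{\mathrm{KL}}(\mu_P\|\mathcal N)+\mathbb E_{\mathbf p}\left[\sum_{i=1}^{D_A}H[\mathcal N(0,\sigma_i)]-H[\mu(\mathbf a|\mathbf p)]\right], \tag{7}$$

*and it satisfies*

$$L^*+\Delta=\mathcal D_{\mathrm{KL}}(\mu\|\mathcal N), \tag{8}$$

*where*

$$\Delta=\frac12\sum_{i=1}^{D_A}\mathbb E_{\mathbf p}\big[m_i^2+\sigma_i^2-1-\log\sigma_i^2\big]\ge0. \tag{9}$$

*If $L^*<\infty$, the minimizer is unique up to a $\mu_P$-null set.*

The idea is to average Lemma 1 over $\mathbf p$. With $L^*$ standing for the right side of Equation (7), this gives

$$\mathcal D_{\mathrm{KL}}(T_\sharp\mu\|\mathcal N)=L^*+\mathbb E_{\mathbf p}[S(m',\sigma')]\qquad\text{for every coupling }T. \tag{10}$$

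The last term is never negative, vanishes for the coupling (6), and equals $\Delta$ for $s=t=0$. Appendix A.2 spells this out.

In [6], Equation (8) is written as $L^*=\mathcal D_{\mathrm{KL}}(\mu\|\mathcal N)-\Delta$. That form follows whenever the difference is defined, that is, whenever $\Delta<\infty$.

*Example 1.* Let $p$ be standard normal, and let $a$ given $p$ be uniform on $[f(p)-1,f(p)+1]$. Then $m=f(p)$, $\sigma^2=1/3$ and $H[\mu(a|p)]=\log2$, so

$$L^*=\tfrac12\log\tfrac{\pi e}{6},\qquad \Delta=\tfrac12\big(\mathbb E[f(p)^2]-\tfrac23+\log3\big).$$

Their sum is $\frac12\log\frac\pi2+\frac12\mathbb E[f(p)^2]+\frac16$, in agreement with a direct evaluation of $\mathcal D_{\mathrm{KL}}(\mu\|\mathcal N)$. For $f(p)=e^{p^2}$, both the initial loss and $\Delta$ are infinite. The theorem still gives the finite optimum and its unique minimizer.

## 4 Comparison of the Proofs

All three arguments condition on $\mathbf p$ and use a change of variables. The table lists what each needs beyond that.

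| Claim | Original proof [6] | Via the decomposition in [7] | This proof |
|---|---|---|---|
| Preparation | Decouple the loss into scalar problems | Split off the dependence term, then apply the Pythagorean identity to each coordinate | One expectation (Lemma 1) |
| Minimizer (6) | Solve two stationarity equations | Show that dependence and negentropy are invariant, then set the last part to zero | $S=0$ |
| Global optimality | Left implicit | Nonnegativity of KL | $\log v\le v-1$ |
| Value (7) | Expand the KL divergence of the output | Recombine dependence and negentropies into entropies | The constant in (10) |
| Improvement (8), (9) | Expand the KL divergence of the input and subtract | Evaluate the KL divergence between two Gaussians | Set $s=t=0$ in (10) |

The first route needs a further argument for global optimality, because its objective is not convex in $(s_i,t_i)$ when $m_i\neq0$. The classical device of [10] would supply that argument, but the two expansions would remain. They disappear here because the input and the optimal output are both outputs of couplings, so Lemma 1 covers both.

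The second route separates dependence from negentropy. This is useful for studying more expressive couplings, but Theorem 1 involves only their sum $G$. In Lemma 1 that sum appears already expressed through the input, so no invariance remains to be checked.

Our one inequality is itself a special case of the theorem. For a single active coordinate with conditional mean $0$ and conditional variance $v$, the claim $\Delta\ge0$ says exactly that $\log v\le v-1$.

## 5 Conclusion

Describing an affine coupling by the moments of its output reduces the theorem of [6] to one expectation and one scalar inequality. Equation (10) also gives the excess loss of an imperfectly trained layer. When $L^*$ is finite, this excess is the expression (9) evaluated on the layer's output.

## A Proofs

### A.1 Proof of Lemma 1

*Proof.* Fix $\mathbf p$. By Equation (2), the map $\mathbf a\mapsto\mathbf a'$ stretches axis $i$ by $\sigma_i'/\sigma_i$. The conditional density of the output at $\mathbf a'$ is therefore $\mu(\mathbf a|\mathbf p)\prod_i\sigma_i/\sigma_i'$. Using $\mathbb E_{\mathbf a|\mathbf p}[a_i'^2]=m_i'^2+\sigma_i'^2$, its divergence to $\mathcal N$ is

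$$\begin{aligned}
&\mathbb E_{\mathbf a|\mathbf p}\Big[\log\mu(\mathbf a|\mathbf p)+\sum_i\Big(\log\frac{\sigma_i}{\sigma_i'}+\frac12\log2\pi+\frac12a_i'^2\Big)\Big]\\
&\quad=\underbrace{-H[\mu(\mathbf a|\mathbf p)]+\frac12\sum_i\log(2\pi e\sigma_i^2)}_{G(\mathbf p)}+\underbrace{\frac12\sum_i\big(m_i'^2+\sigma_i'^2-1-\log\sigma_i'^2\big)}_{S(m',\sigma')}.
\end{aligned}$$

The sum inside the expectation is integrable, so the calculation also holds when $H[\mu(\mathbf a|\mathbf p)]=-\infty$. □

### A.2 Proof of Theorem 1

*Proof.* We have $\log v\le v-1$, with equality only at $v=1$. Hence $S(m',\sigma')\ge0$, with equality exactly when all $m_i'=0$ and all $\sigma_i'=1$. By Equation (2), this is condition (6).

For the coupling (6), Lemma 1 shows that $G(\mathbf p)$ is a KL divergence, so $G\ge0$. Both terms in Equation (5) are thus nonnegative and can be averaged separately. Inserting them into Equation (3) gives Equation (10) for every $T$.

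Consequently every coupling has loss at least $L^*$, and the coupling (6) has loss exactly $L^*$. If $L^*<\infty$, equality forces $S(m',\sigma')=0$ almost surely, which proves uniqueness.

Finally, take $s=t=0$ in Equation (10). Then $(m',\sigma')=(m,\sigma)$, so the right side is $L^*+\Delta$. The left side is $\mathcal D_{\mathrm{KL}}(\mathbf Q_\sharp\mu\|\mathcal N)=\mathcal D_{\mathrm{KL}}(\mu\|\mathcal N)$, because rotations preserve both volume and $\mathcal N$. This is Equation (8). □

### A.3 Standard Facts from Section 3.1

Both facts below are routine and are implicit in [6]. We include them for completeness.

*Chain rule.* For a density $\nu(\mathbf p,\mathbf a)$, write

$$\log\frac{\nu(\mathbf p,\mathbf a)}{\mathcal N(\mathbf p,\mathbf a)}=\log\frac{\nu_P(\mathbf p)}{\mathcal N(\mathbf p)}+\log\frac{\nu(\mathbf a|\mathbf p)}{\mathcal N(\mathbf a)}.$$

Any ratio $r$ of probability densities satisfies $\mathbb E[1/r]\le1$ under its numerator, and $\log r\ge1-1/r$. Each logarithm therefore has an integrable negative part and an expectation in $[0,\infty]$. Taking expectations under $\nu=T_\sharp\mu$ and applying Fubini–Tonelli gives Equation (3).

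*The assumptions hold as soon as one coupling has finite loss.* Suppose that $\nu=T_\sharp\mu$ satisfies $\mathcal D_{\mathrm{KL}}(\nu\|\mathcal N)<\infty$. Then $\nu$ has a density. Undoing the affine map for each $\mathbf p$, and then the rotation, shows that $\mu$ has one too. Now apply $\log v\le v-1$ to $v=e^{\|\mathbf z\|^2/4}\mathcal N(\mathbf z)/\nu(\mathbf z)$ and average over $\mathbf z\sim\nu$:

$$\tfrac14\,\mathbb E\|\mathbf z\|^2\le\mathcal D_{\mathrm{KL}}(\nu\|\mathcal N)+2^{D/2}-1<\infty.$$

Hence $\sigma_i'$, and with it $\sigma_i=e^{-s_i}\sigma_i'$, is finite almost surely. □
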